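# Safe importance sampling by centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a mixture, with its components as control variates, is a standard protection against a badly chosen importance density. Owen & Zhou (1998) proved the basic guarantee, which holds when the mixture is positive wherever the integrand is nonzero. The estimate is unbiased, and for suitable nonrandom coefficients its variance is at most that of any one component divided by that component's mixture probability. This note gives a simpler proof of the full theorem. The statement is unchanged when a multiple of the component in question is added to the integrand, so the integral may be assumed to vanish. Control variates are then unnecessary, and the bound says only that a sum of nonnegative terms is at least one of its terms. We show that this last step cannot be avoided, and that the same centering gives a known comparison with multiple importance sampling.

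KEY WORDS: control variates, mixture sampling, Monte Carlo, regret bound, variance reduction

## 1 Introduction

This note gives a short proof of Theorem 1 of Owen & Zhou (1998), a paper later published as Owen & Zhou (2000). Section and equation numbers quoted from that work refer to the 1998 text. The reader needs only the definitions of mean and variance.

The quantity to be estimated is

$$I=\int f(x)\,dx, \tag{1}$$

where $f$ is an integrable function of any sign on $(0,1)^d$. Several sampling densities $p_1,\dots,p_m$ are available, and we do not know which suits $f$ best. Building on the defensive mixtures of Hesterberg (1988, 1995), Owen and Zhou draw $n$ points from a mixture with probabilities $\alpha_j$ and use each component as a control variate. With the right coefficients, the result is at least as accurate as $n\alpha_j$ draws from $p_j$ alone, for every $j$.

Their proof proposes a vector of coefficients, rearranges the integrand around the mixture density, and evaluates the variance by a cancellation. We replace that calculation by a reduction to the case $I=0$, where the zero vector works.

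Section 2 fixes notation. Section 3 contains the theorem, its whole proof, and a comparison with earlier arguments. Nothing after that proof is needed for the theorem. Section 4 applies the same idea to the multiple importance sampling of Veach & Guibas (1995). Section 5 gives an example in which the bound is attained.

## 2 Variance reduction

### 2.1 Importance sampling

Say that a density $p$ covers an integrable function $g$ if $g=0$ almost everywhere on $\{p=0\}$. In that case, for $X\sim p$, the ratio $g(X)/p(X)$ has mean $\int g(x)\,dx$ and variance

$$\sigma^2(g,p)=\int\frac{g(x)^2}{p(x)}\,dx-\left(\int g(x)\,dx\right)^2, \tag{2}$$

which may be infinite. We read $0/0$ as $0$, and $a/0$ as $\infty$ for $a>0$. Thus (2) is infinite when $p$ does not cover $g$. We abbreviate $\sigma^2(f,p_j)$ to $\sigma_j^2$.

### 2.2 Mixtures with control variates

Let $\alpha_j>0$ with $\sum_{j=1}^m\alpha_j=1$, and put $p_\alpha=\sum_{j=1}^m\alpha_jp_j$. We assume throughout that $p_\alpha$ covers $f$, as the original statement of unbiasedness does implicitly. No individual component has to cover $f$, and no variance has to be finite.

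For independent $X_1,\dots,X_n\sim p_\alpha$ and a nonrandom $\delta\in\mathbb R^m$, the estimate is

$$\hat I_{\alpha,\delta}=\frac1n\sum_{i=1}^n\frac{f(X_i)+\sum_{k=1}^m\delta_kp_k(X_i)}{p_\alpha(X_i)}-\sum_{k=1}^m\delta_k. \tag{3}$$

## 3 General mixtures

**Theorem 1 (Owen & Zhou (1998))** *In the setting of Section 2.2, $E(\hat I_{\alpha,\delta})=I$ for every $\delta$, and some $\delta$ satisfies*

$$V(\hat I_{\alpha,\delta})\le\min_{1\le j\le m}\frac1{\alpha_jn}\left[\int\frac{f(x)^2}{p_j(x)}\,dx-I^2\right]. \tag{4}$$

**Proof:** The mean of (3) is $\int(f+\sum_k\delta_kp_k)\,dx-\sum_k\delta_k=I$.

Let $j$ attain the minimum in (4), which we may suppose finite. The bracket is then the variance of $f/p_j$ under $p_j$. If we add $cp_j$ to $f$ and subtract $c$ from $\delta_j$, both $f/p_j$ and $\hat I_{\alpha,\delta}$ increase by the constant $c$, so neither variance changes. Taking $c=-I$, we may therefore assume that $I=0$. Now $\delta=0$ works, because $p_\alpha\ge\alpha_jp_j$:

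$$V(\hat I_{\alpha,0})=\frac1n\int\frac{f(x)^2}{p_\alpha(x)}\,dx\le\frac1{\alpha_jn}\int\frac{f(x)^2}{p_j(x)}\,dx.\qquad\square \tag{5}$$

For the original integrand, the coefficients obtained are $\delta=-Ie_j$, where $e_j$ is the $j$th coordinate vector. Any variance-minimizing $\delta$ is at least as good, and so it also satisfies (4). A minimizer exists: the ratios $p_k/p_\alpha$ are bounded, so the variance is either always infinite or a nonnegative quadratic in $\delta$. As in the original theorem, coefficients estimated from the sample are not covered.

For comparison, the proof of Owen & Zhou (1998), written for $j=1$, has five steps.

1. Propose $\delta_1^\star=0$ and $\delta_k^\star=I\alpha_k/\alpha_1$ for $k>1$.
2. With $r_1=f-Ip_1$, check that the numerator in (3) is $Ip_\alpha/\alpha_1+r_1$ and that $\sum_k\delta_k^\star=I(1-\alpha_1)/\alpha_1$.
3. Expand the second moment, remove the cross term, and cancel $I^2/\alpha_1^2$ against the squared mean.
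4. Apply $p_\alpha\ge\alpha_1p_1$.
5. Convert $\int r_1^2/p_1\,dx$ back to $\int f^2/p_1\,dx-I^2$.

The proof above keeps step 4. In place of the other four it uses one fact, that adding a constant does not change a variance. It has no coefficients to guess and no square to expand.

The saving is in the argument, and the estimate is the same. Adding a multiple of $\alpha$ to $\delta$ leaves (3) unchanged, and $\delta^\star=-Ie_1+(I/\alpha_1)\alpha$. Steps 1 to 3 introduce this redundant multiple and then cancel it.

The closest precursor of our argument is in Section 3 of Owen & Zhou (1998), which treats a mixture of the uniform density with one other. There they put $\delta=-I$ in their bound (13) to compare with ordinary Monte Carlo. That is centering by the uniform component. For the other component, and for general mixtures, they use the longer calculation, although they remark on the symmetry of the two-component results. They also report that Theorem 6.2 of Hesterberg (1988) is an analogous asymptotic bound for ratio estimates.

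Demange-Chryst, Bachoc & Morio (2022, Theorem 2.1) state the bound with a single control variate, referring for its proof to Owen & Zhou (2000) and He & Owen (2014). Their Proposition 3.1 uses the coefficient $I$ in the zero-variance case $f=Ip_j$. To our recollection, the proofs in Owen & Zhou (2000) and He & Owen (2014, Section 7.1) follow the five steps above, but our line-by-line comparison is with the 1998 text only. What this note adds is the observation that centering is an invariance of the general statement, which makes the calculation unnecessary.

### 3.1 Necessity of the remaining step

The only inequality in the proof is the pointwise bound $p_\alpha\ge\alpha_jp_j$. Proposition 1 shows that a guarantee like (4), required for all integrands, is equivalent to such a bound.

**Proposition 1** *Fix the mixture, an index $j$, and a number $a>0$. Then $p_\alpha\ge ap_j$ almost everywhere if and only if every integrable $f$ covered by $p_\alpha$ admits a $\delta$ with $V(\hat I_{\alpha,\delta})\le\sigma_j^2/(an)$.*

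**Proof:** If $p_\alpha\ge ap_j$, the proof of Theorem 1 applies to this $j$ with $a$ in place of $\alpha_j$.

Otherwise $A=\{p_\alpha<ap_j\}$ has positive measure. Both $p_j$ and $p_\alpha$ are positive on $A$. Split $A$ into $m+1$ sets of positive measure. Some nonzero linear combination $g$ of their indicators solves the $m$ equations $\int gp_k\,dx=0$. Take $f=gp_\alpha$. Then $I=0$, and under $p_\alpha$ the ratio $f/p_\alpha=g$ is uncorrelated with every $p_k/p_\alpha$. Hence for every $\delta$,

$$nV(\hat I_{\alpha,\delta})\ge\int_A\frac{f(x)^2}{p_\alpha(x)}\,dx>\frac1a\int_A\frac{f(x)^2}{p_j(x)}\,dx=\frac{\sigma_j^2}{a}.$$

The second inequality is strict because $g$ is bounded and is nonzero on a set of positive measure. $\square$

### 3.2 Deterministic mixture sampling

Suppose that each $n_k=n\alpha_k$ is an integer and that exactly $n_k$ of the independent points come from $p_k$, as Hesterberg (1995) advises. The mean of (3) and the reduction to $I=0$ are unaffected. Bounding each variance by a second moment gives

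$$V(\hat I_{\alpha,0})\le\frac1{n^2}\sum_{k=1}^mn_k\int\frac{f(x)^2}{p_\alpha(x)^2}\,p_k(x)\,dx=\frac1n\int\frac{f(x)^2}{p_\alpha(x)}\,dx.$$

So the proof also covers this design, with the equality in (5) replaced by an inequality.

## 4 Multiple importance sampling

Theorem 1 assigns the whole integrand to one component. One can instead divide it among the components and center each piece. Sampling is again from the random mixture of Section 2.2.

**Theorem 2** *Let $f=f_1+\dots+f_m$, where each $f_j$ is integrable and covered by $p_j$. For $\delta_j=-\int f_j(x)\,dx$,*

$$V(\hat I_{\alpha,\delta})\le\sum_{j=1}^m\frac{\sigma^2(f_j,p_j)}{\alpha_jn}. \tag{6}$$

**Proof:** Each $g_j=f_j+\delta_jp_j$ has integral zero, and $g_j/p_j$ differs from $f_j/p_j$ by a constant. Hence $\sigma^2(f_j,p_j)=\int g_j^2/p_j\,dx$. The numerator in (3) is $\sum_jg_j$, so

$$nV(\hat I_{\alpha,\delta})=\int\frac{\big(\sum_jg_j(x)\big)^2}{\sum_j\alpha_jp_j(x)}\,dx\le\sum_{j=1}^m\int\frac{g_j(x)^2}{\alpha_jp_j(x)}\,dx,$$

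by the Cauchy–Schwarz inequality over those $j$ with $p_j(x)>0$. $\square$

Take $f_j=w_jf$, for weight functions $w_j$ that sum to one and give pieces as in Theorem 2. When the $n\alpha_j$ are integers, the right side of (6) is exactly the variance of the multiple importance sampling estimate with those weights and $n\alpha_j$ draws from $p_j$.

Constant weights already sharpen (4). If every $\sigma_j^2$ is positive and at least one is finite, then $w_j\propto\alpha_j/\sigma_j^2$ gives

$$V(\hat I_{\alpha,\delta})\le\frac1n\Big(\sum_{j=1}^m\frac{\alpha_j}{\sigma_j^2}\Big)^{-1}. \tag{7}$$

We do not claim these bounds as new. The Cauchy–Schwarz step is the pointwise minimization behind the balance heuristic of Veach & Guibas (1995). Kondapaneni et al. (2019) found the optimal weights of unrestricted sign and connected them to mixture sampling with control variates. Theorem 2 shows that the comparison can be made by centering, without finding those weights.

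## 5 Example

Let $d=1$ and $m=2$, with $p_1$ uniform on $(0,1/2)$ and $p_2$ uniform on $[1/2,1)$. Suppose that $f$ vanishes on $[1/2,1)$ and that $\sigma_1^2<\infty$. Conditioning on the half that contains a sample point gives

$$nV(\hat I_{\alpha,\delta})=\frac{\sigma_1^2}{\alpha_1}+\alpha_1\alpha_2\left(\frac{I+\delta_1}{\alpha_1}-\frac{\delta_2}{\alpha_2}\right)^2. \tag{8}$$

The first term is the bound of Theorem 1, so its constant cannot be improved in general. Without control variates the second term equals $\alpha_2I^2/\alpha_1$, which vanishes exactly when $I=0$. The centering choice $\delta=(-I,0)$ removes it, as does Owen and Zhou's choice $\delta^\star=(0,I\alpha_2/\alpha_1)$.
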